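\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{\large LOCAL EFFICIENCY OF INTEGRATED TESTS UNDER SKEW ALTERNATIVES:
AN ELEMENTARY PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Durio and Nikitin (2016) found the local Bahadur efficiencies of four
integrated goodness-of-fit tests under generalized skew alternatives. We give
one short proof for all four tests, large deviations included, under fewer
assumptions. It also shows that the integrated Cram\'er--von Mises test is
never locally optimal in this model.
\end{abstract}

\begin{keyword}
Integrated empirical process \sep Bahadur efficiency \sep skew alternative
\sep large deviations
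\MSC 62G10 \sep 62G20 \sep 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

The classical distribution-free tests of fit measure the size of the empirical
process. Henze and Nikitin \cite{HN00}, \cite{HN02} integrated this process
before measuring it, and studied the resulting tests under location
alternatives. For later work on integrated statistics see \cite{HK}.

A different kind of alternative keeps the location parameter fixed and destroys
the symmetry. Given a symmetric density $f$ and a symmetric distribution
function $G$, put
\begin{equation}\label{skew}
h(x,\theta)=2f(x)G(\theta x),\qquad x\in\R,\quad \theta\ge 0 .
\end{equation}
The normal case is due to Azzalini \cite{Az}. Durio and Nikitin treated the
classical tests under skew alternatives in \cite{DN03}. In \cite{DN16} they
obtained the local Bahadur efficiencies of the four integrated tests under
(\ref{skew}). This is the result that we prove again.

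The hard part of such a calculation is the large deviation asymptotics under the
hypothesis, which \cite{DN16} takes from \cite{HN00} and \cite{HN02} for each of
the four statistics. For quadratic statistics the established method minimizes
the Kullback--Leibler information, analyzes the resulting nonlinear equation by
branching theory, and ends with a boundary-value problem, see \cite{Ni84} and
\cite{Ni95}. Another method \cite{IL} rests on the Koml\'os--Major--Tusn\'ady
approximation.

We observe that, because of the integration, each of the four statistics is a
supremum of sample means of {\it Lipschitz} functions. Chernoff's theorem for
real random variables and Taylor's formula then handle all four at once, and the
constants come from the Cauchy--Schwarz inequality and a cosine series. Neither
Sanov's theorem nor strong approximation is needed, and there is no differential
equation to solve. Two of the three regularity conditions of \cite{DN16}
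disappear.

The tools have precedents. The reduction of a family of sample means to its
individual members goes back to Sethuraman \cite{Se}. Closest to our
Lemma~\ref{ld} is the work of Nikitin \cite{Ni10} on one-parameter families of
$U$-statistics. The splitting of the family at half the maximal variance appears
there, while the expansion and continuity of the rate are obtained from implicit
analytic operators. The last step of Lemma~\ref{const} is a form of the familiar
rank-one perturbation argument, used for related operators in \cite{Na} and
\cite{BG}. The four constants themselves are those of Henze and Nikitin.

Section 2 puts the statistics in a common form, and Section 3 contains the
theorem and its proof. Sections 4 and 5 recover the examples and the optimality
results of \cite{DN16} and settle the case left unresolved there.

\section{Integrated statistics as suprema of sample means}

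Let $X_1,\dots,X_n$ be a sample from (\ref{skew}). We test $H_0:\theta=0$
against $H_1:\theta>0$. Let $F$ be the distribution function of $f$. The
variables $Y_j=F(X_j)$ are uniform on $[0,1]$ under $H_0$. If $G_n$ is their
empirical distribution function, the integrated empirical process is
$$
A_n(t)=\sqrt n\int_0^t (G_n(s)-s)\,ds=\frac1{\sqrt n}\sum_{j=1}^n k(t,Y_j),
\qquad k(t,u)=(t-u)_+-\frac{t^2}{2}.
$$
Integrals without limits are taken over $[0,1]$, and $\|\cdot\|$ is the norm of
$L^2[0,1]$. The statistics of Henze and Nikitin are
$$
\bar D_n=\sup_t|A_n(t)|,\quad \bar\omega_n^1=\int A_n,\quad
\bar\omega_n^2=\|A_n\|^2,\quad \bar U_n^2=\Big\|A_n-\int A_n\Big\|^2 .
$$
The corresponding tests reject for large values of $T_n=N(n^{-1/2}A_n)$, with
$N$ as listed below. (Taking the square root of a quadratic statistic changes
neither the test nor its slope.)
$$
\renewcommand{\arraystretch}{1.3}
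\begin{array}{c|c|c|c}
\mbox{statistic} & N(y) & M & \mu\\ \hline
\bar D_n & \sup|y| & \pm\delta_t,\ \ 0\le t\le1 & 12\\
\bar\omega^1_n & |\int y| & \pm dt & 45\\
\bar\omega^2_n & \|y\| & w(t)\,dt,\ \ \|w\|\le1 & \kappa^4\\
\bar U^2_n & \|y-\int y\| & w(t)\,dt,\ \ \|w\|\le1,\ \int w=0 & \pi^4
\end{array}
$$
The constants $\mu$ will be used in Section 3. Here $\kappa$ is the unique root
of $\tan\kappa+\tanh\kappa=0$ in $(\pi/2,\pi)$, so that $\kappa^4=31.2852\ldots$

In each row $M$ is a set of signed measures of total variation at most $1$, and
$N(y)=\sup_{\nu\in M}\int y\,d\nu$. Hence $N$ is positively homogeneous and
continuous in the uniform norm, and
\begin{equation}\label{sup}
T_n=\sup_{\nu\in M}\frac1n\sum_{j=1}^n\psi_\nu(Y_j),\qquad
\psi_\nu(u)=\int k(t,u)\,d\nu(t).
\end{equation}
Every function $k(t,\cdot)$ is $1$-Lipschitz and has integral zero. The same is
therefore true of every $\psi_\nu$.

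Let $L^2_0$ consist of the functions in $L^2[0,1]$ with integral zero. Double
integration,
$$
Jz(t)=\int_0^t\!\!\int_0^s z(u)\,du\,ds=\int k(t,u)z(u)\,du,\qquad z\in L^2_0,
$$
is a bounded operator from $L_0^2$ to $C[0,1]$. By Fubini's theorem
$\int\psi_\nu z=\int Jz\,d\nu$. Taking the supremum over $\nu$ and over unit
vectors $z$ in either order gives
\begin{equation}\label{dual}
\sup_{\nu\in M}\|\psi_\nu\|=\sup\{N(Jz):\ z\in L^2_0,\ \|z\|=1\}.
\end{equation}

\section{Bahadur local efficiency: general formulas}

We make the following assumption throughout.

\smallskip
\noindent{\it Condition A.} The symmetric density $f$ has finite variance
$\sigma^2$. The distribution function $G$ satisfies $G(-x)=1-G(x)$ and has a
derivative $g(0)>0$ at zero.
\smallskip

This follows from the standing assumptions and Condition 1 of \cite{DN16}. Their
Conditions 2 and 3, which postulate expansions of the alternative distribution
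function and of the information, are not assumed.

We use the same definitions as \cite{DN16}, see also \cite{Ba} and \cite{Ni95}.
Suppose that $T_n\to b(\theta)$ in probability under $H_1$, and that under $H_0$
$$
n^{-1}\ln P(T_n\ge\eps)\to -r(\eps)
$$
for small $\eps>0$, with $r$ continuous. The exact slope and the local Bahadur
efficiency are then
$$
c(T,\theta)=2r(b(\theta)),\qquad
e^B(T)=\lim_{\theta\to0+}\frac{c(T,\theta)}{2K(\theta)},
$$
where $K(\theta)=\int_\R h(x,\theta)\ln\{2G(\theta x)\}\,dx$ is the
Kullback--Leibler information. Put
$$
v(x)=\int_{-\infty}^x uf(u)\,du,\qquad q(s)=\int_{-\infty}^s v(x)f(x)\,dx .
$$

\begin{theorem}
Under Condition A each of the four tests has an exact slope for all small
$\theta>0$, and
$$
c(T,\theta)\sim 4g^2(0)\,l(T,f)\,\theta^2\quad(\theta\to0+),\qquad
e^B(T)=\frac{l(T,f)}{\sigma^2},
$$
where
\begin{align*}
l(\bar D,f)&=12\sup_s q^2(s), &
l(\bar\omega^1,f)&=45\Big(\int_\R q\,dF\Big)^2,\\
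l(\bar\omega^2,f)&=\kappa^4\int_\R q^2dF, &
l(\bar U^2,f)&=\pi^4\Big[\int_\R q^2dF-\Big(\int_\R q\,dF\Big)^2\Big].
\end{align*}
In particular, the efficiencies are the same for all $G$.
\end{theorem}

In the arXiv text of \cite{DN16} the last bracket is squared. This is a
misprint: the slope and the numerical values given there agree with the formula
above.

The only large deviation result that we quote is Chernoff's theorem \cite{Ch}.
If $S_n$ is the mean of $n$ independent copies of a bounded real random variable
$\xi$ with $E\xi=0$, then for every $\eps>0$
\begin{equation}\label{chernoff}
P(S_n\ge\eps)\le e^{-nI(\eps)},\qquad n^{-1}\ln P(S_n\ge\eps)\to-I(\eps),
\end{equation}
where $I(\eps)=\sup_{s\ge0}\{s\eps-\ln Ee^{s\xi}\}$.

\begin{lemma}\label{ld}
Let $\Psi$ be a family of $1$-Lipschitz functions on $[0,1]$ with integral zero,
and let $\lambda=\sup_\Psi\|\psi\|^2>0$. If $Y_1,Y_2,\dots$ are independent and
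uniform on $[0,1]$, then for all small $\eps>0$
$$
n^{-1}\ln P\Big(\sup_{\psi\in\Psi}\frac1n\sum_{j=1}^n\psi(Y_j)\ge\eps\Big)
\to-r(\eps),
$$
where $r$ is continuous and $r(\eps)=\eps^2/(2\lambda)+O(\eps^3)$.
\end{lemma}

\begin{proof}
Put $\Lambda_\psi(s)=\ln\int e^{s\psi}$,
$I_\psi(\eps)=\sup_{s\ge0}\{s\eps-\Lambda_\psi(s)\}$ and $r=\inf_\Psi I_\psi$.
The derivative $\Lambda_\psi'''(s)$ is the third central moment of $\psi$ under
the density $e^{s\psi-\Lambda_\psi(s)}$. The values of $\psi$ lie in an interval
of length $1$, so $|\Lambda_\psi'''|\le1$ and
\begin{equation}\label{taylor}
\big|\Lambda_\psi(s)-\tfrac12s^2\|\psi\|^2\big|\le s^3/6,\qquad s\ge0 .
\end{equation}
Below, the $O$-terms and the meaning of ``small'' depend only on $\lambda$.

Let $\|\psi\|^2\ge\lambda/2$. The concave function $s\eps-\Lambda_\psi(s)$
vanishes at $s=0$. At $s=5\eps/\lambda$ it is at most
$-5\eps^2/(4\lambda)+O(\eps^3)$, which is negative for small $\eps$. Its maximum
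is thus attained in $[0,5\eps/\lambda]\subset[0,1]$. Consequently $I_\psi$ is
$1$-Lipschitz for small $\eps$, and by (\ref{taylor})
$$
I_\psi(\eps)=\frac{\eps^2}{2\|\psi\|^2}+O(\eps^3).
$$
If $\|\psi\|^2<\lambda/2$, the choice $s=\eps/\lambda$ gives
$I_\psi(\eps)\ge3\eps^2/(4\lambda)-O(\eps^3)$, so these $\psi$ do not affect the
infimum for small $\eps$. Hence $r$ is $1$-Lipschitz near zero and has the
stated expansion.

Denote the probability in the lemma by $p_n$. Applying (\ref{chernoff}) to each
single $\psi$ gives $\liminf n^{-1}\ln p_n\ge-r(\eps)$. Now let $0<\delta<\eps$.
By the Arzel\`a--Ascoli theorem there are $\psi_1,\dots,\psi_m\in\Psi$ such that
every member of $\Psi$ is uniformly within $\delta$ of one of them. Therefore
$$
p_n\le\sum_{i=1}^m P\Big(\frac1n\sum_{j=1}^n\psi_i(Y_j)\ge\eps-\delta\Big)
\le m\,e^{-nr(\eps-\delta)} .
$$
Thus $\limsup n^{-1}\ln p_n\le-r(\eps-\delta)$, and we let $\delta\to0$.
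\end{proof}

It remains to find $\lambda$ for our statistics, that is, to evaluate
(\ref{dual}).

\begin{lemma}\label{const}
In each of the four cases $\mu N(Jz)^2\le\|z\|^2$ for all $z\in L^2_0$, with
equality for some $z\ne0$. For $\bar D_n$ equality holds exactly for the
multiples of $u-\frac12$, and for $\bar U^2_n$ exactly for the multiples of
$\cos\pi u$.
\end{lemma}

\begin{proof}
The numbers $Jz(t)$ and $\int Jz$ are the scalar products of $z$ with the
functions $k(t,u)$ and $\frac12(1-u)^2-\frac16$, which belong to $L^2_0$. Their
squared norms are $t^3/3-t^4/4$ and $1/45$. The first of these increases
strictly to $1/12$ at $t=1$, and $k(1,u)=\frac12-u$. The Cauchy--Schwarz
inequality now settles the cases $\bar D_n$ and $\bar\omega_n^1$.

Next write $z(u)=\sqrt2\sum_{j\ge1}a_j\cos j\pi u$ and $d_j=(j\pi)^{-2}$. Then
$\|z\|^2=\sum a_j^2$ and $Jz(t)=\sqrt2\sum d_ja_j(1-\cos j\pi t)$, whence
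$$
\Big\|Jz-\int Jz\Big\|^2=\sum d_j^2a_j^2,\qquad
\|Jz\|^2=\sum d_j^2a_j^2+2\Big(\sum d_ja_j\Big)^2 .
$$
The first identity settles the case $\bar U_n^2$. For $\bar\omega_n^2$ put
$w_j=\kappa^{-4}-d_j^2$, which is positive since $\kappa<\pi$. The classical
expansions
$$
\kappa\cot\kappa=1-\sum\frac{2\kappa^2}{j^2\pi^2-\kappa^2},\qquad
\kappa\coth\kappa=1+\sum\frac{2\kappa^2}{j^2\pi^2+\kappa^2}
$$
and the definition of $\kappa$ give
$$
2\sum\frac{d_j^2}{w_j}=\sum\frac{2\kappa^4}{j^4\pi^4-\kappa^4}
=1-\frac\kappa2(\cot\kappa+\coth\kappa)=1 .
$$
By the Cauchy--Schwarz inequality $2(\sum d_ja_j)^2\le\sum w_ja_j^2$, that is,
$\|Jz\|^2\le\kappa^{-4}\|z\|^2$. Equality holds for the square summable sequence
$a_j=d_j/w_j$.
\end{proof}

\begin{proof}[Proof of the Theorem]
By (\ref{sup}), (\ref{dual}) and Lemma \ref{const}, we may apply Lemma \ref{ld}
to $T_n$ with $\lambda=1/\mu$. So the rate $r$ exists and is continuous for
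small $\eps$, and $2r(\eps)\sim\mu\eps^2$.

Let $Q(u)=\inf\{x:F(x)\ge u\}$, $0<u<1$. This function carries the uniform law
to $F$, is strictly increasing, and satisfies $F(Q(u))=u$. The substitution
$x=Q(u)$ gives
\begin{equation}\label{quant}
Q\in L^2_0,\qquad \|Q\|^2=\sigma^2,\qquad v(x)=\int_0^{F(x)}Q,\qquad
q(s)=JQ(F(s)).
\end{equation}
Hence all four formulas for the local index read $l(T,f)=\mu N(JQ)^2$. Since $Q$
increases strictly and has integral zero, $\int_0^tQ<0$ for $0<t<1$. Thus $JQ$
decreases strictly from $JQ(0)=0$, and $N(JQ)>0$.

The same substitution shows that under $H_1$ the $Y_j$ have the density
$1+z_\theta$, where $z_\theta=2G(\theta Q)-1$. By the Glivenko--Cantelli theorem
$n^{-1/2}A_n\to Jz_\theta$ uniformly, almost surely, so
$b(\theta)=N(Jz_\theta)$. As $G$ is bounded and differentiable at zero,
$|2G(x)-1|\le C|x|$ on $\R$ for some $C$. Therefore
$$
|z_\theta/\theta|\le C|Q|,\qquad z_\theta/\theta\to2g(0)Q\quad
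\mbox{pointwise as }\theta\to0+ .
$$
By dominated convergence the limit also holds in $L^2$, and so
$b(\theta)\sim2g(0)N(JQ)\,\theta$. In particular $b(\theta)$ is positive and
small for small $\theta>0$, and
$$
c(T,\theta)=2r(b(\theta))\sim4g^2(0)\,\mu N(JQ)^2\,\theta^2 .
$$
Finally, $(1+z)\ln(1+z)-z$ lies between $0$ and $z^2$ for $z\ge-1$, and is
equivalent to $z^2/2$ as $z\to0$. Using $\int z_\theta=0$ and dominated
convergence again, we get
$$
2K(\theta)=2\int\big[(1+z_\theta)\ln(1+z_\theta)-z_\theta\big]
\sim4g^2(0)\,\sigma^2\theta^2 .
$$
Division gives
\begin{equation}\label{eff}
e^B(T)=\frac{\mu N(JQ)^2}{\|Q\|^2}=\frac{l(T,f)}{\sigma^2},
\end{equation}
as required.
\end{proof}

The statistic $\bar\omega_n^1$ drifts to negative values under $H_1$, so its
one-sided version rejects for large $-\bar\omega_n^1$. The same proof, with
$N(y)=-\int y$ and $M=\{-dt\}$, gives the same efficiency for this version.

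\section{Bahadur local efficiency: examples}

By symmetry $Q(1-u)=-Q(u)$ almost everywhere. Hence $JQ(t)+JQ(1-t)$ has
derivative zero and equals $JQ(1)$, so that $\int JQ=JQ(1)/2$. Recall also that
$JQ$ is decreasing. In terms of the two numbers
$$
\Delta=-JQ(1)=-q(\infty),\qquad
V=\|JQ\|^2-\frac{\Delta^2}4=\int_\R q^2dF-\frac{\Delta^2}4,
$$
the Theorem becomes
\begin{equation}\label{two}
\begin{aligned}
e^B(\bar D)&=\frac{12\Delta^2}{\sigma^2}, &\qquad
e^B(\bar\omega^1)&=\frac{15}{16}\,e^B(\bar D),\\
e^B(\bar U^2)&=\frac{\pi^4V}{\sigma^2}, &
e^B(\bar\omega^2)&=\kappa^4\Big(\frac{e^B(\bar U^2)}{\pi^4}
+\frac{e^B(\bar D)}{48}\Big).
\end{aligned}
\end{equation}

For the five densities considered in \cite{DN16}, two integrations give the
following, where $\Phi$ is the standard normal distribution function.
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{lll}
\mbox{normal} & (2\pi)^{-1/2}e^{-x^2/2}, & q(s)=-\Phi(s\sqrt2)/(2\sqrt\pi);\\
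\mbox{logistic} & e^x/(1+e^x)^2, &
 JQ(t)=\frac12[t^2\ln t-(1-t)^2\ln(1-t)-t];\\
\mbox{arcsine} & \pi^{-1}(1-x^2)^{-1/2},\ |x|<1, & JQ(t)=(\cos\pi t-1)/\pi^2;\\
\mbox{uniform} & 1/2,\ |x|<1, & JQ(t)=t^3/3-t^2/2;\\
\mbox{Student-5} & 8/(3\pi(1+x^2)^3), &
 q(s)=-\frac{16}{9\pi^2}\int_{-\pi/2}^{\arctan s}\cos^8a\,da .
\end{array}
$$
One more integration yields $V$. In the normal case
$\int_\R\Phi^2(s\sqrt2)\,d\Phi(s)$ is the quadrant probability of a normal pair
with correlation $2/3$, which equals $\frac14+\frac1{2\pi}\arcsin\frac23$. In
the Student case the substitution $s=\tan a$ gives
$V=V_5:=1225/(62208\pi^2)+46189/(663552\pi^4)$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{The quantities in (\ref{two}) and the resulting efficiencies.}
\vspace{6pt}
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & Normal & Logistic & Arcsine & Uniform & Student-5\\ \hline
$\sigma^2$ & $1$ & $\pi^2/3$ & $1/2$ & $1/3$ & $1/3$\\
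$\Delta$ & $1/(2\sqrt\pi)$ & $1/2$ & $2/\pi^2$ & $1/6$ & $35/(72\pi)$\\
$V$ & $\frac{\arcsin(2/3)}{8\pi^2}$ & $\frac{\pi^2}{360}+\frac1{864}$ &
 $\frac1{2\pi^4}$ & $\frac{17}{5040}$ & $V_5$\\ \hline
$e^B(\bar D)$ & 0.955 & 0.912 & 0.986 & 1 & 0.862\\
$e^B(\bar\omega^1)$ & 0.895 & 0.855 & 0.924 & 0.938 & 0.808\\
$e^B(\bar\omega^2)$ & 0.912 & 0.866 & 0.964 & 0.968 & 0.816\\
$e^B(\bar U^2)$ & 0.900 & 0.846 & 1 & 0.986 & 0.792\\ \hline
\end{tabular}
\end{table}

The efficiencies in Table 1 are those found in \cite{DN16} for the integrated
tests. The only difference is in the rounding of the arcsine entries
$96/\pi^4=0.98553\ldots$ and $3\kappa^4/\pi^4=0.96352\ldots$

\section{Conditions of local optimality}

A test is called locally asymptotically optimal (LAO) if $e^B(T)=1$. By
(\ref{eff}) this happens precisely when $z=Q$ gives equality in
Lemma~\ref{const}. The theory of leading functions \cite[Ch.~6]{Ni95}, to which
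\cite{DN16} appeals for the two quadratic statistics, is therefore not needed.

\begin{corollary}
Under Condition A the following statements hold.
\begin{itemize}
\item[(i)] $\bar D_n$ is LAO if and only if $F$ is uniform on some interval
$(-a,a)$.
\item[(ii)] $\bar U^2_n$ is LAO if and only if $F$ has the arcsine density
$\pi^{-1}(a^2-x^2)^{-1/2}$ on some interval $(-a,a)$.
\item[(iii)] $\bar\omega_n^1$ and $\bar\omega_n^2$ are never LAO. Moreover,
$e^B(\bar\omega^1)\le15/16$ and $e^B(\bar\omega^2)<0.973$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $Q$ is increasing, the equality cases of Lemma \ref{const} are
$Q(u)=a(2u-1)$ for $\bar D_n$ and $Q(u)=-a\cos\pi u$ for $\bar U_n^2$, with
$a>0$. These are the quantile functions of the laws in (i) and (ii). The same
lemma gives $e^B(\bar D)\le1$ and $e^B(\bar U^2)\le1$. Inserting these bounds in
(\ref{two}), we obtain $e^B(\bar\omega^1)\le15/16$ and
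$e^B(\bar\omega^2)\le\kappa^4(\pi^{-4}+1/48)<0.973$.
\end{proof}

Statements (i) and (ii), and the non-optimality of $\bar\omega^1_n$, are due to
Durio and Nikitin \cite{DN16}. For $\bar\omega_n^2$ they reached an implicit
equation for $F$ and left it unsolved. By (iii), no symmetric density with
finite variance makes this test locally optimal.

\end{document}
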